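# Time consistent portfolios with unbounded leverage at a vanishing risk premium

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the subgame perfect strategies for Merton's problem that are generated by the utility weighted discount rate, and we let the market price of risk $\theta$ tend to zero. Under exponential discounting or power utility, the fraction of wealth held in the stock is $O(\theta)$. We show that it can diverge instead. For every mixture of two distinct exponential discount functions, there is an explicit utility, with relative risk aversion as close to one as desired, for which this fraction is $\theta^{-1/3+o(1)}$ when maximized over wealth and measured in $L^3$ in time. The exponent is optimal. For every smooth discount function and every utility whose relative risk aversion lies between two positive constants, the same quantity on a compact wealth interval is $O(\theta^{-1/3})$.

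## 1 Introduction

Mbodji [9] constructs subgame perfect strategies for Merton's problem with a general discount function and a general utility. The investor follows Merton's rule with a wealth dependent discount rate $\bar\rho$. By [9, Proposition 2.10], the fraction of wealth in the stock satisfies
$$\bar\pi\le \frac{\theta}{\sigma r_1}\,e^{\kappa T}.\tag{1.1}$$
Here $r_1$ is a lower bound for relative risk aversion, and $\kappa$ bounds the derivative of $\bar\rho$ with respect to log marginal utility. The factor $e^{\kappa T}$ is not needed for exponential discounting or for power utility [5, 10].

This paper determines how far such a bound can hold uniformly as $\theta\to0$. For one fixed utility close to the logarithm, the stock position is unbounded. The worst growth is $\theta^{-1/3+o(1)}$, in the norm described above.

The closest economic precedent is due to Chatterjee and Eyigungor [3]. In discrete time, with a positive lower bound on wealth, they show that a quasi-geometric discounter can strictly prefer lotteries. Our model has no such bound, and the investor makes the lotteries by trading. Lü, Ma and Wang prove global well-posedness for uniformly elliptic equilibrium HJB equations [7], and show that continuous equilibria can fail to exist under degenerate noise [8]. Both papers use a compact control set, which excludes the effect studied here.

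Several tools come from other fields. Up to source terms, the fixed point equation of [9] is a viscous pressureless gas system. Our upper bound uses an interaction functional of the kind found in [2, 12]. Our lower bound uses an approximate form of the convex envelope formula for sticky particles [4, 11], together with the coupling idea of Karlin and McGregor [6].

The remainder of this section recalls the model. Section 2 contains the theorems and two structural propositions. Section 3 derives the lower bound, and the appendix supplies the remaining proofs.

### 1.1 The market

The interest rate $r>0$, the volatility $\sigma>0$ and the horizon $T$ are fixed. The market price of risk $\theta\in(0,1]$ varies, and we write $\varepsilon=\theta^2/2$. An investor who consumes at rate $c_t$ and holds the fraction $\pi_t$ in the stock has wealth
$$dX_t=(rX_t-c_t)\,dt+\sigma\pi_tX_t(\theta\,dt+dW_t).$$

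### 1.2 Discounting and risk aversion

At date $t$ the investor's criterion is
$$\mathbb E_t\Big[\int_t^Th(t,s)U(c_s)\,ds+h(t,T)U(X_T)\Big].$$
We keep the hypotheses of [9].

**Assumption 1.1.** On $\{0\le t\le s\le T\}$, the functions $h,h_s,h_t,h_{tt}$ are continuous, $h>0$ and $h(t,t)=1$. The utility $U$ is $C^2$, $U'>0$, and $0<r_1\le -xU''(x)/U'(x)\le r_2$ for all $x>0$.

Put $I_0(y)=(U')^{-1}(e^y)$, $U_0=U\circ I_0$ and $g=-U_0'=-e^yI_0'>0$.

### 1.3 Subgame perfect strategies

A feedback strategy is subgame perfect if no deviation on a short initial interval improves the criterion to first order in the length of that interval [9, Definition 1.7].

Let $\mathbb B$ be the set of functions $\phi(t,y)$ with $\phi$ and $\phi_y$ bounded and continuous. For $\phi\in\mathbb B$, let
$$dY_s=b(s,Y_s)\,ds-\theta\,dW_s,\qquad b=\phi-r-\varepsilon,$$
and let $n(t,s,y)=-\partial_y\mathbb E_{t,y}U_0(Y_s)>0$. For a kernel $f(t,s)$, set
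$$\langle f\rangle(t,y)=\int_t^Tf(t,s)n(t,s,y)\,ds+f(t,T)n(t,T,y).$$
A *utility weighted discount rate* is a fixed point $\bar\rho\in\mathbb B$ of $F[\phi]=\langle h_t\rangle/\langle h\rangle$. In particular, $|\bar\rho|\le\sup|h_t/h|$.

Given a fixed point, write $\bar Y$ for the corresponding process, put $m=\langle h\rangle$, and define
$$\bar p(t,y)=\mathbb E_{t,y}\Big[\int_t^Te^{-r(s-t)}I_0\big(\bar Y_s+\theta^2(s-t)\big)ds+e^{-r(T-t)}I_0\big(\bar Y_T+\theta^2(T-t)\big)\Big].$$
We use the following facts from [9, Propositions 2.9, 2.16 and Theorems 2.11, 2.17]. The map $\bar p(t,\cdot)$ is a decreasing bijection onto $(0,\infty)$, and $m=-e^y\bar p_y$. Moreover,
$$\bar X_t=\bar p(t,\bar Y_t),\qquad c_t=I_0(\bar Y_t),\qquad \bar\pi\big(t,\bar p(t,y)\big)=-\frac\theta\sigma\,\frac{\bar p_y}{\bar p}(t,y)\tag{1.2}$$
are the wealth, consumption and portfolio of a subgame perfect strategy. All our statements concern these strategies.

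The drift $b$ is bounded uniformly in $\theta$, and $\log I_0$ is Lipschitz. The formula for $\bar p$ therefore gives
$$C^{-1}I_0(y)\le\bar p(t,y)\le CI_0(y),\tag{1.3}$$
with $C$ independent of $\theta$.

## 2 Main Results

### 2.1 An upper bound for the portfolio

**Theorem 2.1.** *Let Assumption 1.1 hold and let $0<x_1<x_2$. There is a constant $C$ such that, for all $\theta\in(0,1]$ and every fixed point $\bar\rho\in\mathbb B$,*
$$\Big(\int_0^T\sup_{x_1\le x\le x_2}\bar\pi(t,x)^3\,dt\Big)^{1/3}\le C\theta^{-1/3}.$$

### 2.2 An example that attains the exponent

We take the pseudo-exponential discount function of [5],
$$h(t,s)=\beta_1e^{-\rho_1(s-t)}+\beta_2e^{-\rho_2(s-t)},\qquad \rho_1>\rho_2\ge0,\quad \beta_i>0,\quad\beta_1+\beta_2=1.\tag{2.1}$$
For $\eta\in(0,\frac14]$ and $\delta\in(0,1]$, define $U$ through its conjugate $\tilde U(z)=\sup_x(U(x)-zx)$:
$$\tilde U(e^y)=-1-y+\eta\delta^2\cos(y/\delta).\tag{2.2}$$
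Equivalently,
$$I_0(y)=e^{-y}\big(1+\eta\delta\sin(y/\delta)\big),\qquad U_0(y)=-y+\eta\delta\sin(y/\delta)+\eta\delta^2\cos(y/\delta).$$
Then $g\ge\frac12$, and $U$ is real analytic. Its relative risk aversion is $1+\eta\cos(y/\delta)/g(y)$, which lies in $[1-2\eta,1+2\eta]$.

**Proposition 2.2.** *For the data (2.1)–(2.2) and every $\theta\in(0,1]$, the operator $F$ has exactly one fixed point in $\mathbb B$. It is smooth and $2\pi\delta$-periodic in $y$.*

Consequently $\bar\pi$ is $2\pi\delta$-periodic in $\log x$. The supremum
$$\pi_*(t)=\sup_{x>0}\bar\pi(t,x)$$
is thus attained in every wealth interval $[x,e^{2\pi\delta}x]$.

**Theorem 2.3.** *Fix $r,\sigma,T$, a discount function (2.1), and $\eta\in(0,\frac14]$. There is $\delta_0>0$ such that the following hold for the utility (2.2) with any fixed $\delta\le\delta_0$.*

1. *There is $C$ such that, for every $\alpha>0$ and all sufficiently small $\theta$,*
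$$\theta^{-1/3+\alpha}\le\|\pi_*\|_{L^3(0,T)}\le C\theta^{-1/3}.$$
2. *Wealth remains risky in the limit:*
$$\liminf_{\theta\to0}\ \sup_{t<t',\,x>0}\operatorname{Var}\big(\bar X_{t'}/x\ \big|\ \bar X_t=x\big)>0.$$

For $\eta=0$ the utility is logarithmic and $\bar\pi=\theta/\sigma$. We do not know whether the loss $\theta^\alpha$ can be removed. The lower bound is proved only for the discount functions (2.1).

**Remark 2.4.** By (1.1), $\sup|\bar\rho_y|\to\infty$ as $\theta\to0$ in this example. Yet $|\partial_yF[0]|\le2\rho_1\sup|g'|/\inf g$ for all $\theta$. The continuation argument in the appendix of [9] chooses $\kappa$ from a bound on $\partial_yF[0]$ and keeps it on all of $[0,T]$. The example shows that such a bound alone does not suffice. For this reason we prove Proposition 2.2 directly.

### 2.3 The dual value function

Here and in Section 3 the data are (2.1)–(2.2). Put $\gamma=\rho_1-\rho_2$, $\rho_0=r$ and $e_i(t)=e^{\rho_i(T-t)}$ for $i=0,1,2$. We replace $(t,y)$ by
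$$\zeta=(\tau,z),\qquad \tau=e_1/e_2\in[1,e^{\gamma T}],\qquad z=e^ye_1/e_0.$$
Thus $\tau$ decreases as time passes. Write $Z_t$ for $(t,\bar Y_t)$ in these coordinates. Define
$$A=\beta_1\mathbb E_{t,y}\Big[\int_t^Te_1U_0(\bar Y_s)ds+U_0(\bar Y_T)\Big],\qquad B=\beta_2\mathbb E_{t,y}\Big[\int_t^Te_2U_0(\bar Y_s)ds+U_0(\bar Y_T)\Big],$$
$$P=e_0\bar p,\qquad \Theta=A+\tau B-zP.$$
Up to the factor $e_1$, the function $\Theta$ is the conjugate of the value function.

Near a point $\zeta_0=(\tau_0,z_0)$, corresponding to $(t_0,y_0)$, we subtract the plan that consumes and bequeaths the constant amount $c=I_0(y_0)$. Let
$$a_0=1+\int_t^Te_0,\qquad a_i=\beta_i\Big(1+\int_t^Te_i\Big)\ \ (i=1,2),\qquad a=a_1+\tau a_2,$$
regarded as functions of $\tau$. Set
$$A^c=A-a_1U(c),\quad B^c=B-a_2U(c),\quad P^c=P-a_0c,\quad\Theta^c=\Theta-aU(c)+a_0zc.$$
Each state $\zeta$ defines an affine function
$$\Pi_\zeta(\tau',z')=A^c(\zeta)+\tau'B^c(\zeta)-z'P^c(\zeta),\qquad\text{with }\ \Pi_\zeta(\zeta)=\Theta^c(\zeta).$$

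Fix a closed disc $\Omega\subset(1,e^{\gamma T})\times(0,\infty)$ and let $L=1+\max_\Omega z$. Scales $\ell\le1$ are always taken below a small threshold depending on $\Omega$. Unless stated otherwise, constants may depend on $\Omega$ and the data, including $\delta$, but not on $\theta$, $\ell$ or $\zeta_0\in\Omega$. Put
$$\mathcal E(\ell)=\ell^3+\theta\sqrt\ell,\qquad\mathcal B=\{|\tau-\tau_0|\le\ell,\ |z-z_0|\le4L\ell\}.$$

**Proposition 2.5.** *Let $\zeta_0\in\Omega$ and $\tau_1=\tau_0-\ell$. The convex function*
$$\hat\Theta(\zeta)=\sup_{z_1>0}\Pi_{(\tau_1,z_1)}(\zeta),\qquad\tau\ge\tau_1,\ z>0,$$
*satisfies $|\Theta^c-\hat\Theta|\le C_0\mathcal E(\ell)$ on $\mathcal B$.*

In economic terms, the investor behaves almost as if fair lotteries over the continuation at $\tau_1$ were available. The next proposition will imply that they are used.

**Proposition 2.6.** *Every sequence $\theta\to0$ has a subsequence along which $\Theta$ converges locally uniformly to a function $\Theta_0$. There is $\delta_0>0$, independent of the sequence, with the following property. If $\delta\le\delta_0$, there are an interior point $\zeta_*$, a vector $\mathbf p$ and $c_*>0$ such that*
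$$\Theta_0^c(\zeta)\ge\Theta_0^c(\zeta_*)+\mathbf p\cdot(\zeta-\zeta_*)+c_*|\zeta-\zeta_*|^2$$
*near $\zeta_*$, where $c$ is the consumption at $\zeta_*$.*

Theorem 2.1 and the three propositions are proved in the appendix.

## 3 Construction of the gambles

Here is a heuristic for the exponent. A gamble of order one completed in time $\ell$ needs a position of order $\ell^{-1/2}$ and earns a premium of order $\theta\sqrt\ell$. The convexity in Proposition 2.6 is worth $\ell^2$. These two amounts balance at $\ell=\theta^{2/3}$. The proof follows the convexity down through the scales, using the following notion.

**Definition 3.1.** Let $0<H\le\lambda$, and write $\Delta\tau=\tau-\tau_0$ and $\Delta z=z-z_0$. We call $(\zeta_0,\ell,\lambda,H)$ a *corner* if there are $x_0,q_0\in\mathbb R$ and $v\in[0,L]$ such that
$$\Theta^c(\zeta)-\Theta^c(\zeta_0)\ge q_0\Delta\tau-x_0\Delta z+\lambda|\Delta z-v\Delta\tau|+H|\Delta\tau|-\frac{H\ell}8\tag{3.1}$$
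on $\mathcal Q=\{|\Delta\tau|\le\ell,\ |\Delta z-v\Delta\tau|\le\ell\}$. Here $c$ is the consumption at $\zeta_0$. The *window* of the corner is the set of dates with $|\Delta\tau|\le\ell$. The corner is *resolved* if $H\ell\ge C_1\mathcal E(\ell)$.

The constant $C_1\ge\max(1,32C_0)$ is fixed large enough for the next two lemmas, which are proved in the appendix. In both, $(\zeta_0,\ell,\lambda,H)$ is a resolved corner with $\zeta_0\in\Omega$. We write $\frac12\mathcal Q$ for the concentric half-size copy of $\mathcal Q$.

**Lemma 3.2.** *If $[t,t']$ is the window, then*
$$\int_t^{t'}\pi_*^3\,ds\ge\frac{\lambda^3}{C\sqrt\ell}.$$
*Moreover, $\operatorname{Var}P(Z_{t'})\ge\lambda^2/64$ for some starting point in $\mathcal B$ at date $t$.*

**Lemma 3.3.** *For every integer $N\ge2$, there is a possibly empty family of at most $32N$ resolved corners $(\zeta_i,\ell/N,\lambda/16,H_i)$, with $\zeta_i\in\frac12\mathcal Q$, such that*
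$$\sum_iH_i\ge\frac H{16}-32C_1N^2\,\frac{\mathcal E(\ell)}\ell.$$
*Their windows lie in the original window, and each date belongs to at most $66$ of them.*

**Proof of Theorem 2.3.** The upper bound follows from Theorem 2.1 and periodicity. For the other claims, take any sequence $\theta\to0$ and pass to the subsequence of Proposition 2.6. Let $\Omega$ be a disc centred at $\zeta_*$, and fix $N\ge1024$.

*Step 1: A first corner.* For small $\ell_0$, put $H_0=\lambda_0=c_*\ell_0/8\le1$. We have
$$c_*(\Delta\tau^2+\Delta z^2)\ge H_0(|\Delta\tau|+|\Delta z|)-H_0\ell_0/16.$$
By uniform convergence, $(\zeta_*,\ell_0,\lambda_0,H_0)$ is a corner with $v=0$ for all small $\theta$ in the subsequence. It is resolved if first $\ell_0$ and then $\theta$ are small enough. Lemma 3.2 now gives a positive lower bound for the variance along the subsequence. Since the sequence was arbitrary, part 2 follows from (1.3).

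*Step 2: Repeated splitting.* Apply Lemma 3.3 to this corner and to all its descendants. Their centres stay in $\Omega$ if $\ell_0$ is small. Generation $j$ consists of $K_j\le(32N)^j$ corners, with $\ell_j=\ell_0N^{-j}$ and $\lambda_j=\lambda_016^{-j}$.

A resolved corner satisfies $1\ge H\ge\theta\ell_j^{-1/2}$. There is therefore a last nonempty generation $j_*$, and $N^{j_*}\le\theta^{-2}$. Summing the losses in Lemma 3.3 gives
$$H_0\le CN^2\sum_{j\le j_*}16^jK_j\big(\ell_j^2+\theta\ell_j^{-1/2}\big).\tag{3.2}$$

*Step 3: Counting.* The terms containing $\ell_j^2$ contribute at most
$$CN^2\ell_0^2\sum_j(512/N)^j\le2CN^2\ell_0^2.$$
We fix $\ell_0$ so small that this is at most $H_0/2$.

Let $\mathcal I=\int_0^T\pi_*^3\,dt$. Each date lies in at most $66^j$ windows of generation $j$. Lemma 3.2 therefore gives
$$K_j\ell_j^{-1/2}\le C\,66^j\,16^{3j}\lambda_0^{-3}\,\mathcal I.$$
Since $66\cdot16^4<2^{23}$, inequality (3.2) yields
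$$1\le C'\theta\,\mathcal I\,2^{23j_*}\le C'\theta^{1-46/\log_2N}\,\mathcal I,$$
with $C'$ independent of $\theta$ along the subsequence. As $N$ can be arbitrarily large, no sequence $\theta\to0$ can satisfy $\mathcal I<\theta^{-1+3\alpha}$. This proves part 1. $\square$

## 4 Appendix

### The interaction estimate

Differentiating the backward Kolmogorov equation gives $n_t+\varepsilon n_{yy}+(bn)_y=0$, with $n(s,s,\cdot)=g$. Hence
$$\partial_t\langle f\rangle+\varepsilon\langle f\rangle_{yy}+(b\langle f\rangle)_y=\langle f_t\rangle-f(t,t)g\tag{4.1}$$
in the sense of distributions. These functions are continuous up to $T$. Since $b$ and $b_y$ are bounded, interior parabolic regularity justifies the integrations by parts below.

**Proof of Theorem 2.1.** In this proof we reverse time. Put $u=-b$ and $j=um=(r+\varepsilon)\langle h\rangle-\langle h_t\rangle$. By (4.1),
$$m_t+(um)_y=\varepsilon m_{yy}+S_1,\qquad j_t+(uj)_y=\varepsilon j_{yy}+S_2,$$
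with $|u|\le C$, $|S_i|\le C(m+g)$ and $m(0,\cdot)=g$. By (1.3) and $m=-e^y\bar p_y$, the integral of $m$ over a bounded interval is bounded uniformly in $t$ and $\theta$.

By (1.3), wealth levels in $[x_1,x_2]$ correspond to values of $y$ in a fixed bounded interval. Choose a smooth compactly supported $\chi\ge0$ that equals one there and satisfies $\chi'^2\le C\chi$. Put $M=\chi m$, $J=\chi j$ and $w=u+2\varepsilon\chi'/\chi$. Then
$$M_t+(wM-\varepsilon M_y)_y=\tilde S_1,\qquad J_t+(wJ-\varepsilon J_y)_y=\tilde S_2,$$
and $M,J,\tilde S_1,\tilde S_2$ are bounded in $L^1(\mathbb R)$, uniformly in $t$ and $\theta$.

The functional $Q(t)=\iint_{y'<y}J(y)M(y')\,dy'dy$ is therefore bounded. In its derivative the terms containing $w$ cancel:
$$Q'=2\varepsilon\int JM_y+O(1).$$
We also have
$$\frac d{dt}\,\varepsilon\!\int M^2=2\varepsilon\!\int JM_y-2\varepsilon^2\!\int M_y^2+2\varepsilon^2\!\int(\chi'^2-\chi\chi'')m^2+2\varepsilon\!\int M\tilde S_1.$$
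The last two terms are $O(\varepsilon\|M\|_\infty)$. Subtracting and integrating in time gives
$$\varepsilon^2\int_0^T\!\!\int M_y^2\le C+C\varepsilon\int_0^T\|M\|_\infty\,dt.$$
Next, $\|M\|_\infty^{3/2}\le\frac32\int M^{1/2}|M_y|\le C\|M_y\|_2$. Thus
$$\varepsilon^2\int_0^T\|M\|_\infty^3\,dt\le C+C\varepsilon\int_0^T\|M\|_\infty\,dt.$$
By Young's inequality, the left side is bounded. Finally, (1.2) and (1.3) give $\bar\pi\le C\theta\|M\|_\infty$ on $[x_1,x_2]$, and $\theta^3\varepsilon^{-2}=4/\theta$. $\square$

### The fixed point in the example

**Proof of Proposition 2.2.** At a fixed point, the bounded functions $m_i=\langle\beta_ie^{-\rho_i(s-t)}\rangle$ solve
$$\partial_tm_i+\varepsilon\,\partial_{yy}m_i+(bm_i)_y=\rho_im_i-\beta_ig,\qquad m_i(T,\cdot)=\beta_ig,$$
$$b=\frac{\rho_1|m_1|+\rho_2|m_2|}{|m_1|+|m_2|}-r-\varepsilon.$$
The flux $(bm_1,bm_2)$ is a globally Lipschitz function of $(m_1,m_2)\in\mathbb R^2$. Duhamel's formula is thus a contraction in the supremum norm on time intervals of a fixed length. The system has a unique bounded solution on $[0,T]$, and uniqueness makes it periodic.

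Each $m_i$ solves a linear equation in divergence form with bounded coefficients. The fundamental solution of such an equation has a Gaussian lower bound [1], so $m_i$ is bounded below by a positive constant. The flux is smooth on this range, and parabolic regularity makes the solution smooth.

Set $\bar\rho=b+r+\varepsilon$. By uniqueness for the linear equation (4.1), $m_i=\langle\beta_ie^{-\rho_i(s-t)}\rangle$ when $\phi=\bar\rho$. Hence $F[\bar\rho]=\bar\rho$. $\square$

### Envelope estimates

We have $A_y=-e_1m_1$, $B_y=-e_2m_2$ and $P_y=-e_1m/z$. It follows that $\Theta^c_z=-P^c$, that $\Theta^c$ is convex in $z$, and that
$$B_z=\omega P_z,\qquad\partial_z\Pi_\zeta(\zeta')=P_z(\zeta)\big[z-z'+(\tau'-\tau)\omega(\zeta)\big],\tag{4.2}$$
where $P_z<0$ and $0<\omega=zm_2/(\tau m)<z/\tau$.

Let $\Sigma=\sigma\bar\pi P=-\theta P_y\ge0$. The wealth equation reads
$$dP^c(Z_t)=-e_0(c_t-c)\,dt+\Sigma_t(\theta\,dt+dW_t).\tag{4.3}$$
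For fixed $\zeta'$, the process $\Pi_{Z_t}(\zeta')$ therefore has drift
$$-\big[f_t(c_t)-f_t(c)\big]-z'\theta\Sigma_t,\qquad f_t(x)=(\beta_1e_1+\tau'\beta_2e_2)U(x)-z'e_0x.\tag{4.4}$$
At $\zeta'=\zeta$, (4.2) gives $\partial_y\Pi_\zeta(\zeta')=0$ and $\partial_{yy}\Pi_\zeta(\zeta')=zP_y$. Comparing (4.4) with Itô's formula there gives the dual HJB equation
$$\gamma\tau(\Theta^c_\tau-B^c)=\varepsilon z^2\Theta_{zz}+e_1\big[\tilde U(e^y)-U(c)+e^yc\big]\ge0.\tag{4.5}$$

**Lemma 4.1.** *Let $\zeta,\zeta'$ lie within a fixed multiple of $\ell$ of $\zeta_0$. Start $Z$ at $\zeta$, and let $t'$ be a later date with $\tau(t')\ge\tau_0-2\ell$. Then*
$$|\Pi_\zeta(\zeta')-\mathbb E\,\Pi_{Z_{t'}}(\zeta')|\le C\mathcal E(\ell).$$

**Proof.** The function $y\mapsto f_t(I_0(y))$ has derivative $O(\ell)$ at $y_0$, and its second derivative is $O(e^{|y|})$. On the time interval considered, $\bar Y-y_0$ is $O(\ell+\theta\sqrt\ell)$ in every $L^p$ and has bounded exponential moments. The first term in (4.4) thus contributes $O(\ell^3+\theta^2\ell^2)$.

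Itô's formula for $P^2$, with (1.3) and $\Sigma\ge0$, gives $\mathbb E\int\Sigma^2\le C$. Hence
$$\theta\,\mathbb E\int\Sigma\le C\theta\sqrt\ell,\tag{4.6}$$
which bounds the second term. $\square$

**Lemma 4.2.** *Let $f$ be $C^1$, increasing and then decreasing, with $f'$ of at most exponential growth. Then $w(t,y)=\mathbb E_{t,y}f(\bar Y_{t'})$ is quasi-concave in $y$.*

**Proof.** The process $w_y(s,\bar Y_s)\exp\int_t^sb_y$ is a martingale. Take independent copies $M^1,M^2$ of it, started from $y^1<y^2$. The product $(M^1)_-(M^2)_+$ is a submartingale. It vanishes when the two copies of $\bar Y$ meet, and it vanishes at $t'$ if they have not met. By optional stopping it vanishes at $t$. So $w_y(t,y^1)<0<w_y(t,y^2)$ is impossible. $\square$

**Proof of Proposition 2.5.** By (4.2), the supremum defining $\hat\Theta(\tau,z)$ is attained, and every maximizer satisfies $z\tau_1/\tau\le z_1\le z$. On $\mathcal B$ this gives
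$$z-2L\ell\le z_1\le z.\tag{4.7}$$
Lemma 4.1, with $\zeta'=\zeta$ and $\tau(t')=\tau_1$, gives $\Theta^c\le\hat\Theta+C\mathcal E(\ell)$ on $\mathcal B$.

For the converse, fix $\zeta_1=(\tau_1,z_1)$ with $|z_1-z_0|\le6L\ell$. Let $\zeta_-=(\tau_-,z_-)$, where $\tau_-=\tau_1-\ell$ and $z_-\in[z_1\tau_-/\tau_1,z_1]$ is to be chosen. Put $f(\zeta)=\Pi_\zeta(\zeta_-)$. For $\tau\ge\tau_-$, (4.2) shows that $f(\tau,\cdot)$ increases on $(0,z_-]$ and decreases on $[z_-\tau/\tau_-,\infty)$. All the maxima below are therefore attained within $O(\ell)$ of $z_0$.

Consider the two nonnegative numbers
$$\max_{z\le z_1}f(\tau_1,z)-f(\zeta_1),\qquad\max_{z\ge z_1}f(\tau_1,z)-f(\zeta_1).$$
The first vanishes for $z_-=z_1$, and the second for $z_-=z_1\tau_-/\tau_1$. By continuity we may choose $z_-$ so that they are equal.

The function $f(\tau_-,\cdot)$ increases and then decreases. By Lemmas 4.1 and 4.2, $f(\tau_1,\cdot)$ is within $C\mathcal E(\ell)$ of a quasi-concave function on the relevant range. So the smaller of the two numbers, and hence each of them, is $O(\mathcal E(\ell))$. Another application of Lemma 4.1 gives
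$$f(\zeta)\le f(\zeta_1)+C\mathcal E(\ell)\qquad\text{for }\tau_1\le\tau\le\tau_0+\ell.$$

Let $\Phi=\Theta^c-\Pi_{\zeta_1}$. By (4.5), $\Theta^c_\tau\ge B^c$. Therefore
$$\Phi(\zeta)-\nabla\Phi(\zeta)\cdot(\zeta-\zeta_-)\le f(\zeta)-f(\zeta_1)\le C\mathcal E(\ell).$$
This says that $(\Phi-C\mathcal E(\ell))/(\tau-\tau_-)$ is nondecreasing along rays from $\zeta_-$, for $\tau_1\le\tau\le\tau_0+\ell$. On $\{\tau=\tau_1\}$ we have $\Phi\ge0$ by convexity in $z$. Hence $\Phi\ge-2C\mathcal E(\ell)$ on $\mathcal B$. In view of (4.7), this completes the proof. $\square$

### Strict convexity of the limit

**Proof of Proposition 2.6.**

*Step 1: Properties of the limit.* Without the subtracted plan, (4.5) reads
$$\gamma\tau(\Theta_\tau-B)=\varepsilon z^2\Theta_{zz}+e_1\tilde U(e^y).$$
The functions $\Theta,\Theta_z,B$ are locally bounded, uniformly in $\theta$. Mollifying this equation in $z$ gives equicontinuity on compact subsets of $[1,e^{\gamma T}]\times(0,\infty)$. This proves the first claim.

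Let $G(\zeta)$ be the Hessian of $a(\tau)U(c)-a_0(\tau)zc$, with $c$ frozen at the consumption at $\zeta$. Every limit $\Theta_0$ has three properties.

* **(a)** $\Theta_0+a(\tau)\log z$ is $2\pi\delta$-periodic in $\log z$. This follows from Proposition 2.2.
* **(b)** Locally uniformly in $z$, and for fixed $\delta$,
$$\Theta_0=\tilde U(z)+(\tau-1)\big[\beta_2U_0(\log z)+\tilde U(z)/\gamma\big]+O((\tau-1)^2).$$
Indeed, Itô's formula gives $|B-\beta_2U_0(y)|\le C(\tau-1)$, and $\varepsilon z^2\Theta_{zz}\to0$ in distributions.
* **(c)** $D^2\Theta_0\ge G$ in distributions. Indeed, Proposition 2.5 bounds the second difference of $\Theta_0$ with increment $\mathbf h$ from below by $\mathbf h^\top G\mathbf h-C|\mathbf h|^3$.

Suppose the second claim fails along a sequence $\delta\to0$. For each such $\delta$, some limit $\Theta_0$ then has a fourth property.

* **(d)** If a $C^2$ function $\phi$ touches $\Theta_0$ from below at an interior point, then $D^2\phi-G$ is not positive definite there.

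Put $\nu=\delta^{1/3}$ and $\tau=1+\nu u$, with $u$ in a fixed bounded interval $[0,u_0]$. In the rest of this proof, constants may depend on $u_0$ but not on $\delta$. Primes on functions of $\tau$ denote $d/d\tau$.

*Step 2: Comparison with the logarithm.* Define
$$k=a_2/a,\qquad w=k-\beta_2/\tau,\qquad\xi=\log z-\int_1^\tau k.$$
From $a_0'=e_0/(\gamma\tau)$, $a_2'=\beta_2e_2/(\gamma\tau)$ and $a'=a_2+e_2/\gamma$, we obtain $w(1)=0$, $w'(1)=\beta_1\beta_2$, and
$$k'+k^2=-\frac{e_2w}{\gamma a}=-\alpha_0(\tau-1)+O((\tau-1)^2),\qquad\alpha_0=\frac{\beta_1\beta_2}\gamma>0.\tag{4.8}$$
Also $y=\xi+\varphi(\tau)$, where $\varphi'=k-(\rho_1-r)/(\gamma\tau)$.

For a symmetric matrix $S$, write $S[v]$ for its quadratic form at the vector $(1,z(k+v))$. Along the straight line in this direction, $\xi$ has first derivative $v$ and second derivative $-(k+v)^2-k'$ at the base point. We have
$$G[v]=a''U(c)-zc\big(a_0''+2a_0'(k+v)\big).$$
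Let $G_*$ be the same matrix for $\eta=0$, and let $\Theta_*=-a(\tau)\log z+b_*(\tau)$. Direct substitution shows that $(D^2\Theta_*-G_*)[v]-av^2-b_*''$ is a function of $\tau$ alone. We may thus choose $b_*$ so that
$$(D^2\Theta_*-G_*)[v]=av^2,\qquad b_*(1)=-1,\qquad b_*'(1)=-1/\gamma.\tag{4.9}$$
The formulas for $I_0$ and $U_0$ give
$$(G-G_*)[v]=\eta\delta\,\alpha_1(\tau)\sin(y/\delta)+O(\delta)\,v+O(\delta^2),\qquad\alpha_1=-\frac{e_2}\gamma(w+\varphi').\tag{4.10}$$

We remove the oscillating term with the corrector
$$\mathcal C(\tau,\xi)=\eta\delta\int_1^\tau(\tau-s)\,\alpha_1(s)\sin\frac{\xi+\varphi(s)}\delta\,ds.$$
The difference $\varphi'-w$ is a constant multiple of $1/\tau$. So either $\varphi'=w$ or $\varphi'(1)\ne0$. In both cases $\alpha_1$ is $\varphi'$ times a smooth function near $\tau=1$. Integration by parts then gives, for $j=0,1,2$,
$$\partial_\xi^j\mathcal C_\tau=O(\delta^{2-j}),\qquad\partial_\xi^j\mathcal C=O(\nu\delta^{2-j}).\tag{4.11}$$

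*Step 3: Two inf-convolutions.* For $p\in\mathbb R$, define
$$\chi^\pm=-\Theta_*-\mathcal C+\frac{1\pm\sqrt\nu}2(\xi-\delta p)^2,\qquad\psi^\pm(u,p)=\delta^{-2}\min_{z>0}\,(\Theta_0+\chi^\pm)(1+\nu u,z).$$
By (a), $\psi^\pm$ is $2\pi$-periodic in $p$, and every minimizer satisfies $|\xi-\delta p|\le\pi\delta$. Hence
$$0\le\psi^+-\psi^-\le\pi^2\sqrt\nu,\qquad|\psi^\pm_p|\le2\pi.\tag{4.12}$$
Wherever $\psi^\pm_p$ exists, it equals $-(1\pm\sqrt\nu)(\xi-\delta p)/\delta$ at every minimizer.

Let $S^\pm=G+D^2\chi^\pm$. For $|\xi-\delta p|\le2\pi\delta$, equations (4.8)–(4.11) give
$$S^\pm[v]=\big(\pm\sqrt\nu+O(\nu)\big)v^2+O(\delta)\,v+(1\pm\sqrt\nu)(\xi-\delta p)\,\alpha_0\nu u+O(\delta\nu^2).$$
Consequently, at a minimizer,
$$\min_vS^+[v]=\delta\nu\big(-\alpha_0u\psi_p^++O(\nu)\big),\qquad\max_vS^-[v]=\delta\nu\big(-\alpha_0u\psi_p^-+O(\nu)\big)$$
wherever the derivatives exist. Both extrema are $O(\delta\nu)$ at every minimizer. We claim that, in distributions,
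$$\psi^+_{uu}+\alpha_0u\psi_p^+\ge-C\nu,\qquad\psi^-_{uu}+\alpha_0u\psi^-_p\le C\nu.\tag{4.13}$$

For the first inequality, $S^+_{zz}>0$ and (c) make the minimizer unique, hence continuous in $\tau$. If $\mu<\min_vS^+[v]$ at the minimizer, then (c) shows that $\Theta_0+\chi^+-\mu\tau^2/2$ is convex nearby. Its minimum over $z$ is then locally convex in $\tau$. Rescaling, with $\nu^2\delta^{-2}\cdot\delta\nu=1$, gives the inequality.

For the second, let a smooth function $f(\tau)$ touch $\min_z(\Theta_0+\chi^-)$ from below. Then $f-\chi^-$ touches $\Theta_0$ from below at a minimizer. Since $S^-_{zz}<0$, property (d) forces $f''\le\max_vS^-[v]$. So $\psi^-$ is semiconcave in $u$, and the inequality holds almost everywhere. The singular part of $\psi^-_{uu}$ is nonpositive. This proves (4.13).

*Step 4: The contradiction.* Use (b), (4.9) and $k(1)=\beta_2$. At fixed $\xi$ and $\delta$, as $\tau\downarrow1$,
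$$\Theta_0-\Theta_*-\mathcal C=\eta\delta^2\cos(\xi/\delta)\big[1+(\beta_2+1/\gamma)(\tau-1)\big]+o(\tau-1),$$
uniformly in $\xi$. The Dini derivatives of $\psi^\pm$ at $u=0$ are therefore $O(\nu)$. Integrating (4.13) and using (4.12), we obtain
$$|\psi^\pm(u,p)-\psi_0(p)|\le C(\sqrt\nu+u^2),\qquad\psi_0(p)=\min_x\Big(\eta\cos x+\frac{(x-p)^2}2\Big).$$

Let $\delta\to0$ along a subsequence, diagonally in $u_0$. The functions $\psi^\pm$ have a common local weak-$*$ limit $\psi$ on $(0,\infty)\times\mathbb R$. It is periodic in $p$ and satisfies
$$\psi_{uu}+\alpha_0u\psi_p=0,\qquad|\psi_p|\le2\pi,\qquad\psi=\psi_0+O(u^2)\ \text{ as }u\to0.$$

Since $\psi_0(0)=\eta$ and $\psi_0(\pi)=-\eta$, some Fourier coefficient $f(u)$ of $\psi$, of index $j\ne0$, has $f(0)\ne0$. This coefficient is bounded on $[0,\infty)$, and it satisfies $f''=-ij\alpha_0uf$ and $f'(0)=0$. Hence $(|f|^2)''=2|f'|^2$. A bounded convex function on $[0,\infty)$ with zero initial slope is constant, so $f'\equiv0$. The equation then gives $f\equiv0$, a contradiction. $\square$

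### Estimates at a corner

Fix a resolved corner, and let $\hat\Theta$ be as in Proposition 2.5. Call $(x,q)$ a *slope* at $\zeta$ if
$$\hat\Theta(\zeta')\ge\hat\Theta(\zeta)+q(\tau'-\tau)-x(z'-z)\qquad\text{for all }\tau'\ge\tau_1,\ z'>0.$$
Let $\Gamma$ be the curve $z_1\mapsto(P^c,B^c)(\tau_1,z_1)$. By (4.2) it is a graph over the $x$-axis, and its derivative lies in $[0,L]$ when $z_1$ is near $z_0$. We use three facts.

**(S1)** For $\tau>\tau_1$, the slopes at $\zeta$ form the convex hull of the points of $\Gamma$ given by the maximizers $z_1$. This is the usual formula for the subdifferential of a maximum of affine functions.

**(S2)** If $(x,q)$ and $(x,q')$ are slopes at $\zeta$ and $\zeta'$, then $(q-q')(\tau-\tau')\ge0$. This follows by adding the two defining inequalities.

**(S3)** Every point of
$$R=\{(x,q):|x-x_0|\le\lambda/2,\ |q-q_0-v(x-x_0)|\le H/2\}$$
is a slope at some point of $\frac12\mathcal Q$, and $\Gamma\cap R=\emptyset$.

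To prove (S3), take $(x,q)\in R$ and consider the convex function $\hat\Theta(\zeta)-\hat\Theta(\zeta_0)-q\Delta\tau+x\Delta z$. It vanishes at $\zeta_0$. By (3.1), on the boundary of $\frac12\mathcal Q$ it is at least
$$H\ell/4-H\ell/8-2C_0\mathcal E(\ell)>0.$$
So its global minimum is attained, and only in $\frac12\mathcal Q$. Each point of $\Gamma$ is a slope at a point with $\tau=\tau_1$, so it cannot belong to $R$.

**Proof of Lemma 3.2.** Let $\tau_2=\tau_0+\ell$. We first find a starting point.

By (S3), slopes with $x=x_0\pm\lambda/2$ occur in $\frac12\mathcal Q$, where $|z-z_0|\le L\ell$. Combine this with (S1), (4.7) and the monotonicity of $P^c$ in $z$. Within $\mathcal B$, every slope at $(\tau_2,z)$ has $x\le x_0-\lambda/2$ if $z\ge z_0+3L\ell$, and $x\ge x_0+\lambda/2$ if $z\le z_0-3L\ell$.

Thus $\hat\Theta(\tau_2,z)+x_0z$ increases by at least $\lambda\ell/2>2C_0\mathcal E(\ell)$ from $z_0\pm3L\ell$ to $z_0\pm4L\ell$. It follows that $\Theta^c(\tau_2,z)+x_0z$ has an interior minimum $z_2$. At $\zeta_2=(\tau_2,z_2)\in\mathcal B$ we have $P^c(\zeta_2)=x_0$.

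Next let $\zeta_1=(\tau_1,z_1)$ give a point $(x,q)\in\Gamma$ with $|x-x_0|\le\lambda/2$. Put $q^\pm=q_0+v(x-x_0)\pm H/2$. By (S3), $(x,q^\pm)$ are slopes at points $\zeta^\pm\in\frac12\mathcal Q$. By (S2), $q\le q^-$. Using the slope at $\zeta^+$, and then $\hat\Theta(\zeta^+)\ge\Pi_{\zeta_1}(\zeta^+)$, we find
$$\hat\Theta(\zeta_2)-\Pi_{\zeta_1}(\zeta_2)\ge(q^+-q)(\tau_2-\tau^+)\ge H\ell/2.$$

Start $Z$ at $\zeta_2$. The random variable $\hat\Theta(\zeta_2)-\Pi_{Z_{t'}}(\zeta_2)$ is nonnegative. Its mean is $O(\mathcal E(\ell))$, by Lemma 4.1 and Proposition 2.5. For large $C_1$, Markov's inequality gives
$$\mathbb P\big(|P^c(Z_{t'})-x_0|\le\lambda/2\big)\le\tfrac12,\qquad\text{so}\qquad\mathbb E|P^c(Z_{t'})-x_0|\ge\lambda/4.$$

By (4.6), the integrated drift in (4.3) has $L^1$ norm at most $C(\ell^2+\theta\sqrt\ell)\le C\mathcal E(\ell)/\ell$. This is at most $\lambda/8$ for large $C_1$. Hence both $P(Z_{t'})-\mathbb EP(Z_{t'})$ and $\int\Sigma\,dW$ have $L^1$ norm at least $\lambda/8$. The first bound gives the variance estimate. The second gives
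$$\frac{\lambda^2}{64}\le\mathbb E\int_t^{t'}\Sigma^2\,ds\le C\int_t^{t'}\pi_*^2\,ds.$$
Hölder's inequality and $t'-t\le C\ell$ finish the proof. $\square$

**Proof of Lemma 3.3.** For each $q$ with $|q-q_0|\le H/2$, choose a point $\zeta(q)\in\frac12\mathcal Q$ at which $(x_0,q)$ is a slope. By (S2), $\tau(q)$ is nondecreasing.

*Step 1: A long segment of slopes.* The part of $\Gamma$ over $|x-x_0|\le\lambda/2$ is connected and misses $R$. It therefore lies wholly above or wholly below $R$, and so does its convex hull. By (S1), one of the points of $\Gamma$ that generate the slopes at $\zeta(q)$ must have $|x-x_0|>\lambda/2$.

We may take this point to be the rightmost or the leftmost generating point. Every segment from it to another point of the convex hull has inclination in $[0,L]$. So there are $v_q\in[0,L]$ and a side $J_q$, equal to $[0,\lambda/2]$ or $[-\lambda/2,0]$, such that
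$$(x_0+\xi,\ q+v_q\xi)\ \text{ is a slope at }\zeta(q)\text{ for every }\xi\in J_q.$$

*Step 2: Subdivision.* Let $\ell'=\ell/N$. Partition $[\tau_0-\ell/2,\tau_0+\ell/2]$ into $32N$ intervals of length $\ell'/32$. Their preimages under $q\mapsto\tau(q)$ are intervals. Denote their lengths by $16H_i$, so that $\sum_iH_i=H/16$. Discard the indices with $H_i\ell'<C_1\mathcal E(\ell)$. This removes at most $32C_1N^2\mathcal E(\ell)/\ell$ from the sum.

For a remaining index, take three values of $q$ in the preimage, spaced $16H_i/3$ apart. Two of them, say $q$ and $q'$, have the same side $J$. Consider the affine function
$$D(\xi)=q'-q+(v_{q'}-v_q)\xi.$$
On the first or the last quarter of $J$, it has constant sign and satisfies $|D|\ge|D(0)|/2\ge2H_i$. Call this quarter $J'$. Its length is $\lambda/8$.

*Step 3: The new corner.* Put $\zeta_i=\zeta(q)$, and measure $\Delta\tau$ and $\Delta z$ from $\zeta_i$. For $\xi\in J'$, the slopes at $\zeta(q)$ and $\zeta(q')$ together give
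$$\hat\Theta(\zeta)-\hat\Theta(\zeta_i)\ge q\Delta\tau-x_0\Delta z-\xi(\Delta z-v_q\Delta\tau)+\big[D(\xi)(\tau-\tau(q'))\big]_+.$$
Since $|\tau(q)-\tau(q')|\le\ell'/32$, the last term is at least $H_i|\Delta\tau|\pm H_i\Delta\tau-H_i\ell'/16$, where $\pm$ is the sign of $D$ on $J'$. Maximizing over $\xi\in J'$ gives
$$\hat\Theta(\zeta)-\hat\Theta(\zeta_i)\ge\text{(linear in $\zeta-\zeta_i$)}+\frac\lambda{16}|\Delta z-v_q\Delta\tau|+H_i|\Delta\tau|-\frac{H_i\ell'}{16}.$$

Let $c'$ be the consumption at $\zeta_i$. Since $|c'-c|\le C\ell$, the difference
$$\Theta^{c'}-\Theta^c=-a\,(U(c')-U(c))+a_0z(c'-c)$$
is affine on $\mathcal B$ up to an error $O(\ell^3)$. By Proposition 2.5, we may replace $\hat\Theta$ by $\Theta^{c'}$ in the previous inequality on $\mathcal B$. This changes the linear term and costs $C\mathcal E(\ell)$, with $C$ independent of $N$. For large $C_1$ the cost is at most $H_i\ell'/16$.

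The new parallelogram lies in $\mathcal B$, and $H_i\le\lambda/16$. Hence $(\zeta_i,\ell',\lambda/16,H_i)$ is a corner. It is resolved because $\mathcal E(\ell)\ge\mathcal E(\ell')$. The new windows lie in the original one since $\ell'\le\ell/2$. Their centres lie in distinct intervals of length $\ell'/32$, so each date belongs to at most $66$ of them. $\square$

## References

[1] D. G. Aronson (1968), Non-negative solutions of linear parabolic equations, *Annali della Scuola Normale Superiore di Pisa*, 22, 607–694.

[2] S. Bianchini and A. Bressan (2005), Vanishing viscosity solutions of nonlinear hyperbolic systems, *Annals of Mathematics*, 161, 223–342.

[3] S. Chatterjee and B. Eyigungor (2016), Continuous Markov equilibria with quasi-geometric discounting, *Journal of Economic Theory*, 163, 467–494.

[4] W. E, Yu. G. Rykov and Ya. G. Sinai (1996), Generalized variational principles, global weak solutions and behavior with random initial data for systems of conservation laws arising in adhesion particle dynamics, *Communications in Mathematical Physics*, 177, 349–380.

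[5] I. Ekeland and T. A. Pirvu (2008), Investment and consumption without commitment, *Mathematics and Financial Economics*, 2, 57–86.

[6] S. Karlin and J. McGregor (1959), Coincidence probabilities, *Pacific Journal of Mathematics*, 9, 1141–1164.

[7] Q. Lü, B. Ma and H. Wang (2026), Global well-posedness of fully nonlinear equilibrium HJB equations, arXiv:2612.24784.

[8] Q. Lü, B. Ma and H. Wang (2026), Well-posedness of degenerate equilibrium Hamilton–Jacobi–Bellman equations, arXiv:2612.35173.

[9] O. Mbodji (2026), Time consistent portfolio strategies for a general utility function, arXiv:2602.18157.

[10] O. Mbodji and T. A. Pirvu (2025), Portfolio time consistency and utility weighted discount rates, *Mathematics and Financial Economics*.

[11] L. Natile and G. Savaré (2009), A Wasserstein approach to the one-dimensional sticky particle system, *SIAM Journal on Mathematical Analysis*, 41, 1340–1365.

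[12] F. Planchon and L. Vega (2009), Bilinear virial identities and applications, *Annales Scientifiques de l'École Normale Supérieure*, 42, 261–290.
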